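# Rare random steplengths keep nonmonotone spectral projected gradient methods from accumulating at generic saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accumulation points of the nonmonotone spectral projected gradient methods SPG1 and SPG2 are stationary, but they may be saddle points. This guarantee is strengthened by replacing the spectral steplength with a random one at a vanishing fraction of the iterations. The gradient is not perturbed and the starting point is arbitrary. Suppose that the objective is $C^3$ and that the feasible set is closed, convex, and semialgebraic. After almost every perturbation of the objective by a polynomial of degree at most three, the following holds with probability one. An infinite run that has an accumulation point converges to it, and that point is a strict local minimizer, provided the lower steplength safeguard is below an explicit bound set by the Hessian there. For a fixed objective, we give an explicit condition under which a saddle point is excluded. Examples show that this condition cannot simply be omitted and that a random starting point cannot replace the random steplengths.

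**Key words.** projected gradients, nonmonotone line search, spectral gradient method, saddle points, random steplengths

**AMS subject classifications.** 65K05, 90C26, 90C30

## 1. Introduction.

We study the methods SPG1 and SPG2 of Birgin, Martínez, and Raydan [3] for minimizing a smooth function $f$ over a closed convex set $\Omega$. They pair the steplength of Barzilai and Borwein [1] with the line search of Grippo, Lampariello, and Lucidi [8]. The main result of [3] (Theorems 2.3 and 2.4) says that all accumulation points are stationary. Such points need not be minimizers, and we shall see that a saddle point can attract an open set of starting points.

The usual remedies are a random starting point and noise in the search direction. Here we randomize only the steplength. To see why this can work, take

$$f(v,u)=\tfrac12v^2-\tfrac12u^2+uv^2. \tag{1}$$

For a constant steplength $t\in(0,1)$, the points near the origin that are attracted to it form the curve $u=v^2/(3-t)+o(v^2)$. This curve depends on $t$. An iterate that is correctly placed for one sequence of future steplengths is therefore misplaced for another. We show that a bounded number of random steps can enlarge this error beyond what any later steps can repair.

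This leads to two results about infinite runs. Both require $f\in C^3$ and a lower safeguard that is small compared with the inverse of the Hessian norm at the point in question. Theorem 2.5 says that, with probability one, the iterates do not accumulate at saddles of a class that we call *twisted*. Theorem 2.6 shows that this class contains every stationary point that is not a strict local minimizer, after almost every cubic perturbation of $f$, when $\Omega$ is piecewise smooth. Polyhedra, balls, and the semidefinite cone are all piecewise smooth.

The first-order theory of [3] has been extended in several ways. Kanzow and Mehlitz [10] treat composite problems, and Olikier and Waldspurger [13] treat nonconvex feasible sets. Qian, Tao, Pan, and Qi [15] and Jia and Wang [9] obtain convergence of the whole sequence under the Kurdyka–Łojasiewicz property. In all these works the limit is only shown to be stationary.

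Avoidance of saddles from almost every starting point was proved by Lee, Simchowitz, Jordan, and Recht [11] for constant steplengths, and by Davis and Drusvyatskiy [5] for proximal methods. The closest result with a line search is due to Muşat and Boumal [12]. It concerns a modified monotone Armijo rule, again for almost every starting point. Results based on noise in the direction go back to Pemantle [14]. Closest in spirit to ours is the work of Chen, Li, and Lu [4], who prove escape under generic assumptions when both a coordinate direction and a steplength are drawn at random. Raydan and Svaiter [16] used random steplengths to accelerate steepest descent on convex quadratics. We know of no earlier general saddle avoidance theorem for spectral steplengths with a nonmonotone line search, nor of one in which the steplength is the only source of randomness.

Section 2 contains the algorithms and the proofs. Section 3 uses examples to examine the hypotheses. Section 4 discusses the scope of the results.

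## 2. Gradient-projection algorithms with random steplengths.

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega,$$

where $\Omega\subset\mathbb R^n$ is nonempty, closed, and convex, and $f$ is $C^1$ on an open set containing $\Omega$. Norms are Euclidean. Let $g=\nabla f$, let $P$ be the projection onto $\Omega$, and put

$$G_t(x)=P(x-tg(x)).$$

A point $x\in\Omega$ is stationary if and only if $G_t(x)=x$ for one, and then for all, $t>0$.

As in [3], the parameters are an integer $M\ge1$ and numbers $0<\alpha_{\min}<\alpha_{\max}$, $\gamma\in(0,1)$, and $0<\sigma_1<\sigma_2<1$. We add a probability measure $\pi$ whose support is $[\alpha_{\min},\alpha_{\max}]$, and a nonincreasing sequence $p_k\in[0,1]$. The initial data $x_0\in\Omega$ and $\beta_0\in[\alpha_{\min},\alpha_{\max}]$ are arbitrary. Write

$$F_k=\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j}).$$

**Algorithm 2.1.**

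*Step 1.* If $x_k$ is stationary, stop.

*Step 2.* Independently of the past, with probability $p_k$ draw $\alpha_k$ from $\pi$. Otherwise take $\alpha_k=\beta_k$.

*Step 3.* Let $d_k(\tau)=G_\tau(x_k)-x_k$. Starting from $\tau=\alpha_k$, replace $\tau$ by a number in $[\sigma_1\tau,\sigma_2\tau]$ as long as the test

$$f(x_k+d_k(\tau))\le F_k+\gamma\langle g(x_k),d_k(\tau)\rangle \tag{2}$$

fails. Call the accepted value $\tau_k$, and set $s_k=d_k(\tau_k)$ and $x_{k+1}=x_k+s_k$.

*Step 4.* Let $b_k=\langle s_k,g(x_{k+1})-g(x_k)\rangle$. If $b_k>0$, let $\beta_{k+1}$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to $\|s_k\|^2/b_k$. Otherwise let $\beta_{k+1}=\alpha_{\max}$.

**Algorithm 2.2.** This is Algorithm 2.1 with $d_k(\tau)=(\tau/\alpha_k)\,(G_{\alpha_k}(x_k)-x_k)$.

The reductions in Step 3 may follow any measurable rule based on the history of the run. For $p_k\equiv0$ the algorithms are exactly SPG1 and SPG2. Our theorems assume instead that

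$$\sum_k p_k^N=\infty\quad\text{for every integer }N\ge1. \tag{3}$$

One such choice is $p_k=1/\log(k+3)$, for which the fraction of random iterations tends to zero almost surely.

Let $\rho(x)=\|G_{\alpha_{\max}}(x)-x\|/\alpha_{\max}$. This continuous function vanishes exactly at stationary points. The projection inequality and the monotonicity of $t\mapsto\|G_t(x)-x\|/t$ (see [2] or [3, Lemmas 2.1 and 2.2]) give, for both algorithms and $0<\tau\le\alpha_k$,

$$-\langle g(x_k),d_k(\tau)\rangle\ge\frac{\|d_k(\tau)\|^2}{\tau},\qquad \tau\rho(x_k)\le\|d_k(\tau)\|\le\tau\|g(x_k)\|. \tag{4}$$

The first lemma shows that the guarantee of [3] survives for every outcome of the draws. Its proof is the backward induction of [8], restricted to bounded sets as in [9, 13].

**Lemma 2.1.** *Both algorithms are well defined. If $\bar x$ is an accumulation point of an infinite run, then $\bar x$ is stationary and $F_k\downarrow f(\bar x)$. If, moreover, $\bar x$ is isolated among the stationary points, then $x_k\to\bar x$.*

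*Proof.* Let $x\in\Omega$ be nonstationary. Choose $R,\epsilon,C>0$ such that, on the part of $\Omega$ within distance $2R$ of $x$, we have $\rho\ge\epsilon$, $\|g\|\le C$, and any two values of $g$ differ by at most $(1-\gamma)\epsilon$. If $\|x_k-x\|\le R$ and $\tau\le R/C$, then (4) shows that $d=d_k(\tau)$ satisfies

$$f(x_k+d)-f(x_k)\le\langle g(x_k),d\rangle+(1-\gamma)\epsilon\|d\|\le\gamma\langle g(x_k),d\rangle.$$

Hence Step 3 is finite, and

$$\|s_k\|\ge\epsilon\min\{\alpha_{\min},\sigma_1R/C\}\quad\text{whenever }\|x_k-x\|\le R. \tag{5}$$

By (2), $F_k$ is nonincreasing, with a limit $F_\infty\ge f(\bar x)$. Consider the indices $k$ for which $x_k$ lies in a given bounded set. Since $\|s_j\|\le\alpha_{\max}\|g(x_j)\|$, the points $x_k,\dots,x_{k+M}$ lie in a compact convex subset of $\Omega$ that does not depend on $k$. Let $\Lambda$ be a Lipschitz constant of $f$ there.

Choose $l\in\{k+1,\dots,k+M\}$ with $f(x_l)=F_{k+M}$, and put $e_j=F_k-f(x_j)\ge0$ for $j\ge k$. Then $e_l\le F_k-F_\infty$. For $k\le j<l$, (2) and (4) give

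$$\|s_j\|^2\le\alpha_{\max}e_{j+1}/\gamma,\qquad e_j\le e_{j+1}+\Lambda\|s_j\|.$$

Applying these inequalities at most $M$ times, we find that $s_k\to0$ and $f(x_k)\to F_\infty$ along the indices considered. Thus $F_\infty=f(\bar x)$, and (5) shows that $\bar x$ is stationary.

If $x_k\not\to\bar x$, the run leaves every sufficiently small ball centered at $\bar x$ infinitely often. The exit steps tend to zero, so the boundary of each such ball contains an accumulation point. These points are stationary, so $\bar x$ is not isolated. □

From now on $f$ is $C^3$. We call $z\in\mathbb R^n$ a *smooth point* if, near $z$, the map $P$ is $C^2$ and $DP$ has constant rank. We call $\Omega$ *piecewise smooth* if almost every $z$ is a smooth point. Every closed convex semialgebraic set is piecewise smooth. Indeed, its projection is semialgebraic, and hence analytic of locally constant rank outside a set of lower dimension [6, Theorem 3.4].

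Let $\bar x$ be stationary, and put

$$\bar\nu=-g(\bar x),\qquad z_t=\bar x+t\bar\nu,\qquad H=\nabla^2f(\bar x),\qquad T=\nabla^3f(\bar x).$$

We regard $T[\xi,\xi]$ as a vector. Suppose that $z_1$ is a smooth point. Since $P$ is nonexpansive and is the gradient of a convex function, $J=DP(z_1)$ is symmetric with eigenvalues in $[0,1]$. Let $L$ be its range and $\Pi$ the orthogonal projector onto $L$. On $L$ define the symmetric operators

$$W=(J|_L)^{-1}-I\succeq0,\qquad S=\Pi H|_L+W.$$

The operator $W$ measures the curvature of $\Omega$, and $S$ is the reduced Hessian. For a polyhedron under strict complementarity, $L$ is parallel to the active face and $W=0$.

We call $\bar x$ *nondegenerate* if $z_1$ is smooth and $S$ is nonsingular, allowing $L=\{0\}$. Then $L=E_+\oplus E_-$, where $E_+$ and $E_-$ are the positive and negative spectral subspaces of $S$. A nondegenerate stationary point with $E_-\ne\{0\}$ is a *saddle*. Let $\Pi_-$ be the orthogonal projector onto $E_-$. For $x$ near $\bar x$ we write

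$$x-\bar x=\xi+\eta\quad(\xi\in L,\ \eta\in L^\perp),\qquad u=u(x)=\Pi_-\xi,\qquad \omega=\omega(x)=\|\xi\|^2+\|\eta\|.$$

The manifold in the next lemma plays the role of an identifiable surface [18]. Below, $C$ and $c$ denote positive constants that depend only on the problem, on $\bar x$, and on the parameters.

**Lemma 2.2.** *Let $\bar x$ be a nondegenerate stationary point.*

(i) *The map $(t,x)\mapsto G_t(x)$ is $C^2$ near $(t,\bar x)$ for every $t>0$. The derivative $DG_t(\bar x)=(I+tW)^{-1}\Pi(I-tH)$ acts on $L$ as*

$$A_t=I-t(I+tW)^{-1}S.$$

(ii) *There is a $C^2$ graph $\mathcal M=\{\bar x+\xi+m(\xi)\}\subset\Omega$ over a neighborhood of $0$ in $L$, with $m(\xi)\in L^\perp$ and $m(\xi)=O(\|\xi\|^2)$, such that $G_t(x)\in\mathcal M$ for $x$ near $\bar x$, uniformly for $t$ in compact subsets of $(0,\infty)$. On $\mathcal M$,*

$$f(x)=f(\bar x)+\tfrac12\langle S\xi,\xi\rangle+o(\|\xi\|^2). \tag{6}$$

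(iii) *For $x\in\Omega$ near $\bar x$,*

$$\omega(x)\le C\big(\max\{f(x)-f(\bar x),0\}+\|u\|^2\big). \tag{7}$$

(iv) *The point $\bar x$ is isolated among the stationary points. If it is not a saddle, then $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ for $x\in\Omega$ near $\bar x$.*

*Proof.* (i) Put $\Psi_t(z)=P(z)+t(z-P(z))$. Then $P\circ\Psi_t=P$ and $\Psi_t(z_1)=z_t$. The matrix $D\Psi_t(z_1)=J+t(I-J)$ is invertible. By the inverse function theorem, $P=P\circ\Psi_t^{-1}$ is $C^2$ near $z_t$, and

$$DP(z_t)=J\,(J+t(I-J))^{-1}=(I+tW)^{-1}\Pi.$$

The chain rule gives (i).

(ii) By the constant rank theorem, $P$ maps a neighborhood of $z_1$ onto a $C^2$ manifold with tangent space $L$ at $\bar x$. Near $\bar x$ this manifold is a graph $\mathcal M$. The identity $P=P\circ\Psi_t^{-1}$ shows that $P$ also maps a neighborhood of each $z_t$ into $\mathcal M$. Compactness gives the uniformity in $t$.

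The point $\hat x=\bar x+\xi+m(\xi)$ equals $P(z_1+a)$ for some $a\in L$ with $a=(I+W)\xi+o(\|\xi\|)$. In particular, the quadratic part of $m$ is

$$m_2(\xi)=\tfrac12(I-\Pi)D^2P(z_1)[(I+W)\xi,(I+W)\xi].$$

The function $\frac12\operatorname{dist}(z,\Omega)^2$ has gradient $z-P(z)$. Its Taylor expansion at $z_1$ reads

$$\tfrac12\|\bar\nu+a-(\hat x-\bar x)\|^2=\tfrac12\|\bar\nu\|^2+\langle\bar\nu,a\rangle+\tfrac12\langle(I-J)a,a\rangle+o(\|a\|^2).$$

Expanding the left side and using $\hat x-\bar x=Ja+o(\|a\|)$, we obtain

$$\langle g(\bar x),\hat x-\bar x\rangle=\tfrac12\langle(I-J)a,Ja\rangle+o(\|a\|^2)=\tfrac12\langle W\xi,\xi\rangle+o(\|\xi\|^2).$$

Taylor's formula for $f$ now gives (6).

(iii) The fiber $P^{-1}(\bar x)$ is $\bar x$ plus the normal cone at $\bar x$, so it is convex. By the constant rank theorem, it is also a manifold near $z_1$, with tangent space $L^\perp$ at $z_1$. It therefore contains a relative neighborhood of $z_1$ in $z_1+L^\perp$. So there is $\epsilon>0$ such that $\bar\nu+\epsilon e$ is normal to $\Omega$ at $\bar x$ whenever $e\in L^\perp$ and $\|e\|\le1$. This yields

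$$\epsilon\|\eta\|\le\langle g(\bar x),x-\bar x\rangle\le f(x)-f(\bar x)+C\|x-\bar x\|^2. \tag{8}$$

Let $\hat x\in\mathcal M$ have the same component $\xi$ as $x$, so that $\|x-\hat x\|\le C\omega$. The vector $\hat\nu=z_1+a-\hat x=\bar\nu+O(\|\xi\|)$ is normal to $\Omega$ at $\hat x$. Hence

$$f(x)-f(\hat x)=-\langle\hat\nu,x-\hat x\rangle+O(\|x-\bar x\|\,\|x-\hat x\|)\ge-o(\omega).$$

Since $\langle S\xi,\xi\rangle\ge c\|\xi\|^2-C\|u\|^2$, (6) gives

$$\|\xi\|^2\le C\big(\max\{f(x)-f(\bar x),0\}+\|u\|^2\big)+o(\omega).$$

Together with (8), this proves (7).

(iv) A vector fixed by $DG_1(\bar x)$ lies in $L$ and in the kernel of $S$, so it is zero. Thus $x\mapsto x-G_1(x)$ is injective near $\bar x$. The second assertion follows from (7) with $u=0$. □

Let $\bar x$ be a saddle. In the coordinate $\xi$, the restriction of $G_t$ to $\mathcal M$ is

$$\xi\mapsto A_t\xi+Q_t(\xi)+o(\|\xi\|^2), \tag{9}$$

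uniformly for $t$ in compact subsets of $(0,\infty)$. By the chain rule, the quadratic term is

$$Q_t(\xi)=(I+tW)^{-1}\Pi\Big((I-tH)m_2(\xi)-\tfrac t2T[\xi,\xi]\Big)+\tfrac12\Pi D^2P(z_t)[(I-tH)\xi,(I-tH)\xi]. \tag{10}$$

Note that $H\neq0$, because $W\succeq0$ and $E_-\ne\{0\}$.

Suppose for the moment that $W=wI$ and $0<t<1/\|H\|$, and put $\hat t=t/(1+tw)$. Then $A_t=I-\hat tS$ has eigenvalues in $(0,1)$ on $E_+$ and in $(1,\infty)$ on $E_-$. Therefore

$$h_t(v)=-\sum_{j\ge0}A_t^{-j-1}\Pi_-Q_t(A_t^jv)$$

defines a quadratic map $h_t:E_+\to E_-$, and

$$h_t(A_tv)=A_th_t(v)+\Pi_-Q_t(v). \tag{11}$$

Its graph is the second-order approximation of the stable manifold for the constant steplength $t$. If $Se=\mu e$ with $\mu>0$, summing the series gives

$$h_t(e)=h_t^0(e)+\tfrac12\big((2\mu-\hat t\mu^2)I-S|_{E_-}\big)^{-1}\Pi_-T[e,e], \tag{12}$$

where $h_t^0(e)$ does not depend on $T$.

We say that a saddle is **twisted** if at least one of the following conditions holds.

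**(T1)** No nonzero subspace of $E_+$ is invariant under both $S$ and $W$.

**(T2)** $W$ is a multiple of the identity and, for each eigenvector $e\in E_+$ of $S$, the map $t\mapsto h_t(e)$ is constant on no open subinterval of $(0,1/\|H\|)$.

If $\Omega$ is a polyhedron, including $\Omega=\mathbb R^n$, then $P$ is affine near each $z_t$ and $h_t^0=0$. In that case (T2) says simply that

$$\Pi_-\nabla^3f(\bar x)[e,e]\ne0\quad\text{for each eigenvector }e\in E_+\text{ of }S. \tag{13}$$

We shall assume that

$$\alpha_{\min}\|\nabla^2f(\bar x)\|<1-\gamma. \tag{14}$$

The experiments in [3] use $\alpha_{\min}=10^{-30}$, so this is a mild requirement. Given (14), fix $\alpha_*\in(\alpha_{\min},\alpha_{\max}]$ with $\alpha_*\|H\|<1-\gamma$, and let $\Theta=[\alpha_{\min},\alpha_*]$. The algorithms do not need to know $\alpha_*$.

The next lemma confines every run that converges to a saddle, however long its steps are.

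**Lemma 2.3.** *Let $\bar x$ be a saddle satisfying (14).*

(i) *If $x_k$ is close enough to $\bar x$, every trial value $\tau\le\alpha_*$ satisfies (2), even with $f(x_k)$ in place of $F_k$. In particular, $\alpha_k\in\Theta$ implies $x_{k+1}=G_{\alpha_k}(x_k)$.*

(ii) *There is a constant $c_0\ge0$, independent of the run, such that every infinite run converging to $\bar x$ satisfies*

$$c_0\|u(x_k)\|\le F_k-f(\bar x) \tag{15}$$

*for all large $k$. If $W$ is a multiple of the identity, one can take $c_0>0$.*

*Proof.* (i) The trial points are uniformly close to $\bar x$ when $x_k$ is. We may therefore assume that $\|\nabla^2f\|\le2\|H\|$ on the trial segments. By (4), $d=d_k(\tau)$ satisfies

$$f(x_k+d)-f(x_k)\le\langle g(x_k),d\rangle+\|H\|\|d\|^2\le(1-\tau\|H\|)\langle g(x_k),d\rangle\le\gamma\langle g(x_k),d\rangle.$$

(ii) Lemma 2.1 gives (15) with $c_0=0$. Now let $W=wI$ and write $u_j=u(x_j)$. By (i), $\tau_j\ge\sigma_1\alpha_{\min}$ for large $j$. In both algorithms we then have

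$$x_{j+1}=(1-\lambda)x_j+\lambda G_t(x_j),$$

where $t\in[\sigma_1\alpha_{\min},\alpha_{\max}]$, $0<\lambda\le1$, and $\lambda t=\tau_j$. Lemma 2.2(i) gives $u_{j+1}=(I-\lambda\hat tS)u_j+O(\omega(x_j))$. Since $\lambda\hat t$ is bounded away from zero,

$$\|u_{j+1}\|\ge(1+c)\|u_j\|-C\omega(x_j).$$

Let $k$ be large and put $\omega_k^*=\sup_{j\ge k}\omega(x_j)$. If $\|u_j\|>(C/c)\,\omega_k^*$ for some $j\ge k$, then $\|u_j\|$ increases from that index on, which contradicts $u_j\to0$. Hence $\|u_j\|\le(C/c)\,\omega_k^*$ for all $j\ge k$. Since also $f(x_j)\le F_k$ for $j\ge k$, (7) gives

$$\omega_k^*\le C(F_k-f(\bar x))+C(\omega_k^*)^2.$$

As $\omega_k^*\to0$, the last term is eventually at most $\omega_k^*/2$. This proves (15) with a positive constant. □

We now show that a bounded number of short steps can always break (15). A *word* is a finite sequence $(t_1,\dots,t_l)$ in $\Theta$. Its orbit from $x$ is given by $x^0=x$ and $x^i=G_{t_i}(x^{i-1})$.

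**Lemma 2.4.** *Let $\bar x$ be a twisted saddle satisfying (14). Take $c_0=0$ if (T1) holds, and otherwise take $c_0>0$ as in Lemma 2.3. There are a neighborhood $\mathcal U$ of $\bar x$, a number $\delta>0$, and finitely many words, each of length at least $M$, with the following property. To each $x\in\mathcal M\cap\mathcal U$ with $x\ne\bar x$ one can assign one of these words, in a Borel way, so that every word of the same length $l$ whose entries differ from it by less than $\delta$ has an orbit from $x$ satisfying*

$$\max_{l-M<i\le l}f(x^i)-f(\bar x)<c_0\|u(x^l)\|. \tag{16}$$

*Proof.* Let $r=\|\xi\|>0$, where $\xi$ is the coordinate of $x$. We distinguish two cases.

*Case 1: (T1) holds.* For $t\in\Theta$, choose a basis $\{a_i\}$ of $L$ that is orthonormal for the form $\langle(I+tW)\cdot,\cdot\rangle$ and diagonalizes the form $\langle S\cdot,\cdot\rangle$. Call the diagonal entries $\mu_i$; they are nonzero. Then $A_ta_i=(1-t\mu_i)a_i$, and

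$$1-t\mu_i=\langle(I-tH)a_i,a_i\rangle>0.$$

Let $E(t)$ be the span of the $a_i$ with $\mu_i>0$. If $\zeta\notin E(t)$, then $\langle SA_t^j\zeta,A_t^j\zeta\rangle\to-\infty$ as $j\to\infty$.

Let $L_0$ consist of the vectors that every finite product of matrices $A_t$ with $t\in\Theta$, including the empty product, maps into $\bigcap_{t\in\Theta}E(t)$. This is a subspace on which the form of $S$ is positive definite. It is invariant under $(I+tW)^{-1}S$ for $t\in\Theta$, and hence for all $t\ge0$ by analyticity. Evaluating and differentiating at $t=0$ shows that it is invariant under $S$ and $WS$. It follows that $L_0\subset E_+$ and $SL_0=L_0$, and therefore $WL_0\subset L_0$. By (T1), $L_0=\{0\}$.

Consequently, every unit vector of $L$ can be moved out of some $E(t)$. Repeating that $t$ often enough produces a word of length at least $M$ whose linear orbit ends with $M$ points at which the form of $S$ is below $-1$. These strict inequalities persist under small changes of the vector and of the word. By compactness of the unit sphere, finitely many words and a single $\delta$ suffice.

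By (9), the true orbit divided by $r$ differs from the linear orbit of $\xi/r$ by $o(1)$, uniformly as $r\to0$. Now (6) gives (16) with $c_0=0$.

*Case 2: (T2) holds and (T1) does not.* Choose $C_1>0$ such that $f-f(\bar x)\le C_1\|\xi\|^2$ on $\mathcal M$ near $\bar x$.

Suppose first that $\|u\|>Kr^2$, with $K$ to be chosen. Since $\|A_t\|\le2$ for $t\in\Theta$, (9) shows that along any word of length $M$, for small $r$,

$$\|\xi^i\|\le3^ir,\qquad\|u^{i+1}\|\ge\|u^i\|-C9^ir^2.$$

Thus (16) holds once we fix $K$ with $c_0(K-CM9^M)>C_19^M$.

Suppose next that $\|u\|\le Kr^2$. Write $\xi=rV+r^2U$ with $V\in E_+$ and $U\in E_-$. For small $r$, the pair $(V,U)$ lies in the compact set

$$\mathcal K=\{(V,U):\tfrac12\le\|V\|\le1,\ \|U\|\le K\}.$$

We keep the same scale $r$ along the orbit. In these variables the map (9) converges as $r\to0$, uniformly on bounded sets and in $t\in\Theta$, to

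$$(V,U)\mapsto\big(A_tV,\ A_tU+\Pi_-Q_t(V)\big). \tag{17}$$

We claim that, from each point of $\mathcal K$, the values of $U$ reachable under (17) are unbounded. Assume that they are bounded. By (11), a step of length $t$ multiplies $U-h_t(V)$ by $A_t$, which expands $E_-$, while $V$ stays bounded. Since any $t$ can be repeated indefinitely, every reachable pair must satisfy $U=h_t(V)$ for all $t\in\Theta$.

Fix $t_*\in\Theta$ and put $V_j=A_{t_*}^jV$. Then $h_t(V_j)=h_{t_*}(V_j)$ for all $t\in\Theta$ and all $j$. The matrix $A_{t_*}$ is symmetric positive definite, so $V_j/\|V_j\|$ converges to one of its eigenvectors $e\in E_+$, which is also an eigenvector of $S$. By homogeneity and continuity, $h_t(e)=h_{t_*}(e)$ for all $t\in\Theta$. This contradicts (T2) and proves the claim.

Words of length less than $M$ reach only a bounded set. Hence each point of $\mathcal K$ has a word of length at least $M$ after which $c_0\|U\|>2C_1$, while $\|V\|\le1$ throughout. As in Case 1, compactness gives finitely many words and one $\delta$. For small $r$ the true orbit then satisfies

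$$c_0\|u(x^l)\|>\tfrac32C_1r^2,\qquad f(x^i)-f(\bar x)<\tfrac32C_1r^2\quad(0\le i\le l),$$

which implies (16).

In both cases, choosing the first applicable member of the finite open cover gives a Borel assignment. □

We can now prove the main results. We use Lévy's form of the Borel–Cantelli lemma [17, Section 12.15]: if $(\mathcal G_j)$ is a filtration and $B_j\in\mathcal G_{j+1}$, then infinitely many $B_j$ occur almost surely on the event $\sum_j\mathbb P(B_j\mid\mathcal G_j)=\infty$.

**Theorem 2.5.** *Let $\Omega$ be closed and convex, let $f$ be $C^3$, and assume (3). For either algorithm and every $x_0\in\Omega$, the probability is zero that the run is infinite and accumulates at a twisted saddle satisfying (14).*

*Proof.* By Lemma 2.2(iv) there are at most countably many saddles. By Lemma 2.1, a run that accumulates at one of them converges to it. It is therefore enough to fix a twisted saddle $\bar x$ satisfying (14) and to show that

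$$\mathcal E=\{\text{the run is infinite and }x_k\to\bar x\}$$

has probability zero.

Take $c_0$, $\mathcal U$, $\delta$, and the words from Lemma 2.4, and let $N-1$ be the greatest length of these words. Shrink $\mathcal U$ so that Lemma 2.3(i) applies along all orbits of length at most $N$ that start in it. Choose a neighborhood $\mathcal U'\subset\mathcal U$ of $\bar x$ with $G_t(\mathcal U')\subset\mathcal M\cap\mathcal U$ for all $t\in\Theta$.

Let $c_1$ be the least value of $\pi(\Theta\cap(t-\delta,t+\delta))$ over the entries $t$ of the words. It is positive because $\pi$ has full support. Let $\mathcal F_k$ be generated by the draws of iterations $0,\dots,k-1$. Let $B_k\in\mathcal F_{k+N}$ be the event that the run stops by index $k+N$ or that (15) fails at one of the indices $k+1,\dots,k+N$.

Suppose that the run reaches a point $x_k\in\mathcal U'$ and does not stop there. If iteration $k$ draws a steplength in $\Theta$, then $x_{k+1}\in\mathcal M\cap\mathcal U$. If $x_{k+1}=\bar x$, the run stops. Otherwise a word of some length $l\le N-1$ is assigned to $x_{k+1}$. Suppose that the next $l$ iterations draw steplengths in $\Theta$ within $\delta$ of its entries. These steplengths are accepted, so either the run stops or, by (16), inequality (15) fails at index $k+1+l$.

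Each of these draws has conditional probability at least $c_1p_{k+N}$. Hence

$$\mathbb P(B_k\mid\mathcal F_k)\ge(c_1p_{k+N})^N\quad\text{on the event that the run reaches }x_k\in\mathcal U'.$$

By (3) and the monotonicity of $p_k$, the series $\sum_j\mathbb P(B_{jN}\mid\mathcal F_{jN})$ diverges almost surely on $\mathcal E$. So infinitely many $B_{jN}$ occur almost surely on $\mathcal E$. By Lemma 2.3(ii), only finitely many occur on $\mathcal E$. Therefore $\mathbb P(\mathcal E)=0$. □

It remains to show that saddles are generically twisted. The last step of the proof, which carries a null set through a Lipschitz parametrization, follows Drusvyatskiy and Lewis [7].

**Theorem 2.6.** *Let $\Omega$ be closed, convex, and piecewise smooth, and let $f_0$ be $C^3$ on an open set containing $\Omega$. For Lebesgue almost every polynomial $q$ of degree at most three, the objective $f=f_0+q$ has the following properties.*

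(i) *Every stationary point is nondegenerate, and is either a twisted saddle or a strict local minimizer with quadratic growth.*

(ii) *Assume (3), and run either algorithm from any $x_0\in\Omega$. With probability one, if the run is infinite and has an accumulation point $\bar x$ satisfying (14), then $x_k\to\bar x$ and $\bar x$ is a strict local minimizer with quadratic growth.*

*Proof.* Part (ii) follows from (i), Lemmas 2.1 and 2.2(iv), and Theorem 2.5. We prove (i).

For fixed $\Omega$, the objects $L$, $W$, $S$, $Q_t$, and $h_t$ depend only on the triple $(z_1,H,T)$, because $\bar x=P(z_1)$ and $\bar\nu=z_1-P(z_1)$. Call a triple $(z,H,T)$ *good* if $z$ is a smooth point, $S$ has simple nonzero eigenvalues, and its unit eigenvectors $e_i$ meet these two requirements:

(a) If $W$ is not a multiple of $I$, then $\langle We_i,e_j\rangle\ne0$ for all $i\ne j$.

(b) If $W$ is a multiple of $I$ and $E_-\ne\{0\}$, then $h_t(e_i)\ne h_{t'}(e_i)$ for all $e_i\in E_+$ and all rationals $0<t<t'<1/\|H\|$.

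A saddle with a good triple is twisted. In case (b) this is immediate. In case (a), a nonzero $S$-invariant subspace is spanned by some of the $e_i$. If it is also $W$-invariant, it contains all of them, so it does not lie in $E_+$. In view of Lemma 2.2(iv), it suffices to show that, for almost every $q$, all stationary points have good triples.

The good triples form a Borel set. Indeed, $\Pi$, $W$, $S$, and the expression (10) vary continuously with the triple when $z$ is smooth, and so do simple eigenvalues and their eigenlines.

Fix a smooth point $z$. We show that $(z,H,T)$ is good for almost every $(H,T)$. The map $H\mapsto S$ is affine and onto the symmetric operators on $L$, so $S$ has simple nonzero eigenvalues for almost every $H$.

*Case 1: $W$ is not a multiple of $I$.* For $i\ne j$, the function $R\mapsto\langle WRe_i,Re_j\rangle$ is analytic on the connected group $SO(L)$. It is not identically zero, since otherwise every nonzero vector would be an eigenvector of $W$. Thus almost every conjugate $RSR^{\top}$ satisfies (a). Lebesgue measure on symmetric operators is invariant under conjugation, so Fubini's theorem gives (a) for almost every $S$.

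*Case 2: $W$ is a multiple of $I$.* Fix $H$ as above with $E_-\ne\{0\}$, and fix $e_i$, $t$, and $t'$ as in (b). Since $\hat t\ne\hat t'$, the two inverse operators in (12) have an invertible difference. The equation $h_t(e_i)=h_{t'}(e_i)$ therefore prescribes the value of $\Pi_-T[e_i,e_i]$, which confines $T$ to a proper affine subspace. There are countably many such equations, so (b) holds for almost every $T$.

Now write $q(x)=q(0)+\langle a,x\rangle+\tilde q(x)$, where $\tilde q$ has only quadratic and cubic terms. For fixed $z$, the map

$$\tilde q\mapsto(H,T)=\big(\nabla^2(f_0+\tilde q)(P(z)),\ \nabla^3(f_0+\tilde q)(P(z))\big)$$

is an affine bijection. Almost every $z$ is smooth. By Fubini's theorem, the pairs $(z,\tilde q)$ whose triple is not good form a null set $\mathcal N$. The map

$$\Phi(z,\tilde q)=\big(P(z)-z-\nabla(f_0+\tilde q)(P(z)),\ \tilde q\big)$$

is locally Lipschitz between spaces of equal dimension, so $\Phi(\mathcal N)$ is null.

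If $x$ is stationary for $f=f_0+q$, then $z=x-\nabla f(x)$ satisfies $P(z)=x$ and $\Phi(z,\tilde q)=(a,\tilde q)$. Hence every stationary point has a good triple whenever $(a,\tilde q)\notin\Phi(\mathcal N)$. □

## 3. Examples.

The following examples test the hypotheses of Theorem 2.5. In all of them $\Omega=\mathbb R^2$, so the two algorithms coincide. We take $\gamma\le1/2$ and $\alpha_{\max}<1-\gamma$. The saddle is the origin, where $\|H\|=1$, so (14) holds.

**Example 3.1** (*a saddle that is not twisted*). Let $f(v,u)=\frac12(v^2-u^2)$ and $x_0=(1,0)$. Every first trial is accepted, so $u_k=0$ and $v_{k+1}=(1-\alpha_k)v_k$. For every outcome of the draws, the run is infinite and converges to the saddle.

**Example 3.2** (*no random steplengths*). Let $f_1$ be the function (1). The origin is a twisted saddle by (13). Take $p_k\equiv0$ and $\beta_0=\alpha_{\max}$.

In a small ball around the origin we have $\|\nabla^2f_1\|<1/\alpha_{\max}$, so Step 4 always returns $\alpha_{\max}$. Lemma 2.3(i), with $\alpha_*=\alpha_{\max}$, shows that each step is accepted and decreases $f_1$. The method therefore iterates the local diffeomorphism $G_{\alpha_{\max}}$, which has a hyperbolic fixed point at the origin. Every point $a\ne0$ on a small enough piece of its stable curve starts an infinite run that converges to the saddle.

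**Example 3.3** (*a random starting point is no substitute*). Keep $p_k\equiv0$, fix a point $a$ as in Example 3.2, and put $e=\nabla f_1(a)/\|\nabla f_1(a)\|$. Choose $\kappa$ with $\alpha_{\min}<1/\kappa<\alpha_{\max}$. Choose $\epsilon>0$ so small that $\kappa\epsilon<\|\nabla f_1(a)\|$ and that $f_1>f_1(a)$ on the segment

$$\Sigma=\{a+se:(1-\kappa\alpha_{\min})\epsilon\le s\le\epsilon\}.$$

Using a smooth cutoff, change $f_1$ on a compact subset of $\{f_1>f_1(a)\}$ to obtain a $C^\infty$ function $f$ with

$$f(x)=f_1(a)+\tfrac\kappa2\|x-a\|^2\quad\text{near }\Sigma.$$

The origin is still a twisted saddle.

Take $\beta_0=\alpha_{\min}$ and any $x_0$ close enough to $a+\epsilon e$. The first step is accepted and gives $x_1=a+(1-\kappa\alpha_{\min})(x_0-a)$, which is near $\Sigma$. Then $\beta_1=1/\kappa$, so the next trial point is exactly $a$. It is accepted because $\gamma\le1/2$. Moreover,

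$$b_1=\langle s_1,\nabla f_1(a)\rangle+\kappa\|s_1\|^2<0,$$

so $\beta_2=\alpha_{\max}$. From here on the run is that of Example 3.2. Thus SPG1 and SPG2 converge to a twisted saddle from an open set of starting points. Under (3), an infinite run does so with probability zero from every starting point.

## 4. Final remarks.

The proofs of section 2 use only two facts about Step 4: $\beta_k$ is determined by the past, and it lies in $[\alpha_{\min},\alpha_{\max}]$. Theorems 2.5 and 2.6 therefore also hold for other safeguarded spectral rules. With $M=1$ and constant $\beta_k$, they cover the classical Armijo gradient-projection method with Step 2 added. That step needs no extra function values, gradients, or projections, and no Hessian information.

The results are asymptotic. The constants in Lemma 2.4 come from compactness, so we obtain no useful bound on the time needed to leave a saddle, and we make no claim about numerical performance. A run that lands exactly on a stationary point stops there, as in [3], and that point may be a saddle. For a quadratic objective on a polyhedron, a saddle with $E_+\ne\{0\}$ is never twisted. This is why Theorem 2.6 uses cubic perturbations.

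Example 3.3 relies on a specially built objective. We do not know whether the deterministic methods SPG1 and SPG2 avoid saddles when both the objective and the starting point are generic.
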